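# A Short Proof of the Characterization of Logic Program Revision, with a Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the revision of generalized logic programs (GLPs) over a finite set of atoms, under the AGM postulates adapted to SE models. Schwind and Inoue (2015) describe the rational operators by parted assignments, which order the classical interpretations and attach to each of them a family of its subsets. We give a short proof of this characterization. Successive revisions by constraints produce a list of programs, and both parts of the assignment are read off that list. No transitivity argument and no earlier representation theorem is needed.

One condition of the published statement has to be corrected. The ordering is determined by the SE models of the original program, but in general not by its classical models, and the statement as printed is false when there are at least two atoms. We prove the corrected statement for all rational operators, and we identify the additional postulate that makes the printed one true. The argument extends, with the same correction, to disjunctive and normal programs.

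## 1 Introduction

Belief revision studies how a body of beliefs should absorb new information that may contradict it. The usual standard of rationality is the set of postulates of Alchourrón, Gärdenfors and Makinson (1985). In finite propositional logic, Katsuno and Mendelzon (1991) showed that the rational operators are those that select the minimal models of the new information under a suitable total preorder.

Delgrande *et al.* (2008; 2013b) carried the postulates over to logic programs by means of SE models (Turner 2003), which are pairs $(X,Y)$ of interpretations with $X\subseteq Y$. The main result of Schwind and Inoue (2015, Proposition 3) says that a rational operator treats the two components separately: a total preorder selects $Y$, and an independent filter selects $X$. Their proof recovers the preorder from pairwise comparisons and the filter from a second family of tests. Most of the work lies in showing that these local tests fit together.

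In this paper we obtain both structures at once. Starting from a program $P$, we revise $P$ by constraints that exclude all classical models met so far, and we repeat until no interpretation is left. This gives a list $P=R_0,R_1,R_2,\dots$ of programs. One application of the postulates then shows that

> revising $P$ by a consistent program $Q$ amounts to adding $Q$ to the first $R_i$ that is consistent with it.

The characterization is a rewording of this fact. Choosing repeatedly from what remains is a classical device, found in Spohn's (1988) representation of simple conditional functions by well-ordered partitions. Our contribution is to adapt it to SE models so that it also yields the filter.

The statement itself needs a repair. Schwind and Inoue require programs with the same *classical* models to receive the same preorder. Their proof justifies this only for programs with the same *SE* models, and with two or more atoms the stronger requirement does not follow from the postulates. We therefore prove:

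* (i) the characterization of all rational operators, as a one-to-one correspondence, with this one condition corrected;
* (ii) that the printed condition corresponds exactly to one further postulate, which some rational operators violate.

Section 2 fixes the notation and the postulates. Section 3 states the results for GLPs and compares the argument with earlier ones. Section 4 treats disjunctive and normal programs, and Section 5 concludes. The proofs are in the appendix.

## 2 Revision of logic programs

### 2.1 Preliminaries on programs and SE models

Throughout, $\mathcal A$ is a finite set of atoms and $\Omega=2^{\mathcal A}$ is the set of *interpretations*. In examples we write $pq$ for $\{p,q\}$. For a total preorder $\le$ on $\Omega$, we denote its strict part by $<$ and its indifference relation by $\simeq$. For $E\subseteq\Omega$ we put $\min(E,\le)=\{Y\in E\mid Y\le Y'\text{ for all }Y'\in E\}$.

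A *generalized logic program* (GLP) is a finite set of rules
$$H^+;\ {\sim}H^-\leftarrow B^+,\ {\sim}B^-\qquad(H^+,H^-,B^+,B^-\subseteq\mathcal A).$$
The head is a disjunction, written $\bot$ when empty, and the body is a conjunction, written $\top$ when empty. A rule with empty head is a *constraint*. We write $Y\models P$ when $Y$ satisfies every rule of $P$, with $\sim$ read as classical negation. Such a $Y$ is a *model* of $P$, and $mod(P)$ is the set of models. The *reduct* $P^Y$ contains $H^+\leftarrow B^+$ for each rule of $P$ with $H^-\subseteq Y$ and $B^-\cap Y=\emptyset$.

An *SE interpretation* is a pair $(X,Y)$ with $X\subseteq Y\subseteq\mathcal A$. It is an *SE model* of $P$ if $Y\models P$ and $X\models P^Y$. The set of SE models of $P$ is $SE(P)$, and $P$ is *consistent* if this set is nonempty. We write $P\subseteq_sQ$ for $SE(P)\subseteq SE(Q)$, and $P\equiv_sQ$ (*strong equivalence*) for $SE(P)=SE(Q)$.

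A model $Y$ of $P$ satisfies $P^Y$. Hence $Y\models P$ if and only if $(Y,Y)\in SE(P)$, and $mod(P)$ is the set of second components of $SE(P)$. We use this without further mention.

The *expansion* $P+Q$ is a program with $SE(P+Q)=SE(P)\cap SE(Q)$. We may and do take $P+Q=P\cup Q$. It is consistent exactly when $P$ and $Q$ have a common model.

For $E\subseteq\Omega$ we use the standard program
$$C(E)=\{\bot\leftarrow Z,\ {\sim}(\mathcal A\setminus Z)\ \mid\ Z\in\Omega\setminus E\}.$$

**Remark 1.** $SE(C(E))=\{(X,Y)\mid X\subseteq Y,\ Y\in E\}$. In particular, $C(E)+Q\equiv_sQ$ whenever $mod(Q)\subseteq E$.

Indeed, the constraint for $Z$ is violated by $Z$ alone, so $mod(C(E))=E$. If $Y\in E$ and some $X\subseteq Y$ violated $C(E)^Y$, there would be a $Z\notin E$ with $Y\subseteq Z\subseteq X$. This would force $Z=Y\in E$.

Finally, a set $S$ of SE interpretations is

* *well-defined* if $(X,Y)\in S$ implies $(Y,Y)\in S$;
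* *complete* if it is well-defined, and $(X,Y),(Z,Z)\in S$ with $Y\subseteq Z$ implies $(X,Z)\in S$;
* *closed under here-intersection* if it is complete, and $(X,Z),(X',Z)\in S$ implies $(X\cap X',Z)\in S$.

A GLP is *disjunctive* (a DLP) if $H^-=\emptyset$ in all its rules. It is *normal* (an NLP) if in addition $|H^+|\le1$ in all its rules. Thus $C(E)$ is an NLP.

**Theorem 1 (Eiter *et al.* 2004; 2005; Cabalar and Ferraris 2007).** *A set of SE interpretations is the set of SE models of a GLP (resp. DLP, NLP) if and only if it is well-defined (resp. complete, closed under here-intersection).*

This is the only result we import. The proof of the main characterization, Proposition 1, does not use it.

### 2.2 Revision operators

An *LP operator* $\star$ maps each pair of GLPs $P,Q$ to a GLP $P\star Q$. Two operators are identified when their outputs are always strongly equivalent.

**Definition 1 (GLP revision operator; Delgrande *et al.* 2008).** An LP operator is a *GLP revision operator* if the following hold for all GLPs:

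* **(RA1)** $P\star Q\subseteq_sQ$.
* **(RA2)** $P\star Q\equiv_sP+Q$ whenever $P+Q$ is consistent.
* **(RA3)** $P\star Q$ is consistent whenever $Q$ is.
* **(RA4)** $P_1\star Q_1\equiv_sP_2\star Q_2$ whenever $P_1\equiv_sP_2$ and $Q_1\equiv_sQ_2$.
* **(RA5)** $(P\star Q)+R\subseteq_sP\star(Q+R)$.
* **(RA6)** $P\star(Q+R)\subseteq_s(P\star Q)+R$ whenever $(P\star Q)+R$ is consistent.

## 3 Characterizing GLP revision operators

### 3.1 Main result

The next definition gathers Definitions 12–14 of Schwind and Inoue (2015). The only change is that (3′) replaces their condition (3), which we discuss in Section 3.2.

**Definition 2 (GLP parted assignment).** A *GLP parted assignment* gives each GLP $P$ a total preorder $\le_P$ on $\Omega$ and, for each $Y\in\Omega$, a set $P(Y)\subseteq\Omega$. The preorders satisfy:

* **(1)** $Y\simeq_PY'$ if $Y\models P$ and $Y'\models P$;
* **(2)** $Y<_PY'$ if $Y\models P$ and $Y'\not\models P$;
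* **(3′)** ${\le_P}={\le_Q}$ if $P\equiv_sQ$.

The sets satisfy:

* **(a)** $Y\in P(Y)$;
* **(b)** $X\subseteq Y$ if $X\in P(Y)$;
* **(c)** $X\in P(Y)$ if $(X,Y)\in SE(P)$;
* **(d)** $X\notin P(Y)$ if $Y\models P$ and $(X,Y)\notin SE(P)$;
* **(e)** $P(Y)=Q(Y)$ if $P\equiv_sQ$.

The assignment *represents* an operator $\star$ if, for all $P$ and $Q$,
$$SE(P\star Q)=\{(X,Y)\in SE(Q)\mid Y\in\min(mod(Q),\le_P),\ X\in P(Y)\}.\tag{$*$}$$

**Proposition 1.** *An LP operator is a GLP revision operator if and only if some GLP parted assignment represents it.*

The assignment is built from the list
$$R_0=P,\qquad R_i=P\star C(E_i)\quad(i\ge1),$$
where $E_i$ is the set of interpretations satisfying none of $R_0,\dots,R_{i-1}$. Each $Y$ satisfies exactly one $R_i$. The index $i$ gives the position of $Y$ in the preorder, and the SE models $(X,Y)$ of $R_i$ give $P(Y)$.

**Example 1.** Let $\mathcal A=\{p,q\}$ and $P=\{(p\leftarrow{\sim}q),\ (\bot\leftarrow p,q)\}$, the running example of Schwind and Inoue. Then $SE(R_0)=\{(p,p),(\emptyset,q),(q,q)\}$ and $E_1=\{\emptyset,pq\}$. Suppose that a GLP revision operator returns $SE(R_1)=\{(p,pq),(pq,pq)\}$. Then $E_2=\{\emptyset\}$ and $SE(R_2)=\{(\emptyset,\emptyset)\}$. We read off $p\simeq_Pq<_Ppq<_P\emptyset$ and $P(pq)=\{p,pq\}$.

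Now let $Q=\{(p\leftarrow q),\ (q\leftarrow p)\}$, whose SE models are $(\emptyset,\emptyset)$, $(\emptyset,pq)$ and $(pq,pq)$. The first program in the list that is consistent with $Q$ is $R_1$. Hence $SE(P\star Q)=SE(R_1+Q)=\{(pq,pq)\}$.

The correspondence is one-to-one:

**Proposition 2.** *Equation $(*)$ defines a bijection between GLP parted assignments and GLP revision operators.*

### 3.2 Dependence on classical models

In place of (3′), Schwind and Inoue state the stronger condition

* **(3)** ${\le_P}={\le_Q}$ if $mod(P)=mod(Q)$.

They infer it from (RA4), but that postulate concerns only strongly equivalent programs. The postulate that corresponds to (3) is

* **(CM)** $mod(P_1\star Q)=mod(P_2\star Q)$ whenever $mod(P_1)=mod(P_2)$.

**Proposition 3.** *An LP operator is represented by a GLP parted assignment satisfying (3) if and only if it satisfies (RA1)–(RA6) and (CM).*

**Proposition 4.** *If $|\mathcal A|\ge2$, some GLP revision operator violates (CM). It can be chosen to map DLPs to DLPs and NLPs to NLPs, and to violate (CM) on NLPs.*

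So the "if" half of the printed theorem is correct and is contained in Proposition 1. Its "only if" half holds precisely for the operators satisfying (CM).

The same counterexample applies to Proposition 4 of Schwind and Inoue, which derives every GLP revision operator from a single propositional one. An operator derived in their way computes the classical models of its output from those of its inputs, so it satisfies (CM).

### 3.3 Comparison with earlier proofs

Schwind and Inoue follow the method of Katsuno and Mendelzon (1991). They define $Y\le_PY'$ by revising with a program whose SE models are $(Y,Y)$ and $(Y',Y')$. They define $P(Y)$ by revising with programs whose SE models are $(X,Y)$ and $(Y,Y)$. Transitivity then takes a nested case analysis, and $(*)$ takes two inclusions, one of which needs a further test program and a further case analysis. In our proof, transitivity is inherited from the integers, and $(*)$ is one chain of equivalences that handles both components together. Citing the propositional theorem would only relocate the transitivity argument, and the first components would still have to be treated.

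Delgrande *et al.* (2013a) represent the same operators by total preorders on SE interpretations. They use an acyclicity postulate, which they show to be redundant for GLPs. More general representation theorems are due to Delgrande *et al.* (2018) and Falakh *et al.* (2021). The latter first extract a relation that need not be transitive, and then determine when a preorder is available. To reach Proposition 1 along these routes, one must prove such a theorem and then convert a preorder on pairs into a parted assignment. We never order the pairs.

The closest argument is Spohn's (1988), and the nested sets $\Omega\setminus E_i$ play the role of Grove's (1988) spheres. In the classical construction, one removes the chosen worlds and chooses again from the rest. This cannot be done literally with SE interpretations, because the rest need not be the set of SE models of any program. For $P=\{p\leftarrow\top\}$, the complement of $SE(P)$ contains $(\emptyset,p)$ but not $(p,p)$.

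We therefore remove *every* pair $(X,Y)$, chosen or not, as soon as $(Y,Y)$ is chosen. What remains is always defined by constraints. The pairs that are removed without being chosen are exactly those with $X\notin P(Y)$, so the filter needs no separate construction.

## 4 Disjunctive and normal programs

A *DLP revision operator* maps pairs of DLPs to DLPs, up to strong equivalence, and satisfies (RA1)–(RA6) on DLPs. *NLP revision operators* are defined in the same way. The further conditions below are those of Schwind and Inoue.

**Definition 3 (DLP and NLP parted assignments).** A *DLP parted assignment* is as in Definition 2, with programs ranging over DLPs, and also satisfies

* **(f)** $X\in P(Z)$ if $X\in P(Y)$, $Y\simeq_PZ$ and $Y\subseteq Z$.

An *NLP parted assignment* is as in Definition 2, with programs ranging over NLPs, and also satisfies (f) and

* **(g)** $X\cap X'\in P(Z)$ if $X,X'\in P(Z)$.

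**Proposition 5.** *A mapping from pairs of DLPs (resp. NLPs) to GLPs is a DLP (resp. NLP) revision operator if and only if some DLP (resp. NLP) parted assignment represents it.*

This is Proposition 12 of Schwind and Inoue with (3′) in place of (3). By our Proposition 4, the correction is needed here too. Their proof has to rebuild its test programs for each class. Ours revises only by constraints, which belong to all three classes, and (f) and (g) merely record that the programs $R_i$ are disjunctive or normal.

## 5 Conclusion

Over a finite set of atoms, a rational revision of a logic program by a consistent input is an expansion: the input is added to the first compatible member of a list that depends only on the operator and the original program. This gives a short proof of the characterization by parted assignments, for generalized, disjunctive and normal programs alike. The preorders are invariant under strong equivalence. A GLP revision operator has preorders that depend on classical models alone exactly when it satisfies (CM).

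## Appendix: Proofs

**Proposition 1.** *An LP operator is a GLP revision operator if and only if some GLP parted assignment represents it.*

*Proof. (Only if part)* Fix $P$ and put $R_0=P$. For $i\ge1$ put
$$E_i=\Omega\setminus\bigcup_{j<i}mod(R_j),\qquad R_i=P\star C(E_i).$$
By (RA1) and (RA3), $mod(R_i)$ is a subset of $E_i$, and it is nonempty if $E_i$ is. Since $\Omega$ is finite, every $Y$ therefore satisfies exactly one of $R_0,R_1,\dots$. Call its index the *rank* $r(Y)$, and define
$$Y\le_PY'\iff r(Y)\le r(Y'),\qquad P(Y)=\{X\mid(X,Y)\in SE(R_{r(Y)})\}.$$

Then $\le_P$ is a total preorder. Condition (a) holds because $Y\models R_{r(Y)}$, and (b) holds by the definition of SE models. Conditions (1), (2), (c) and (d) hold because $R_0=P$, so that the models of $P$ are exactly the interpretations of rank $0$. By (RA4) and induction on $i$, each $SE(R_i)$ depends only on $SE(P)$, which gives (3′) and (e).

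It remains to prove $(*)$. If $Q$ is inconsistent, both sides are empty, by (RA1). Otherwise let $k$ be the least rank of a model of $Q$. The minimal models of $Q$ are those that satisfy $R_k$. Hence $R_k+Q$ is consistent, and the right-hand side of $(*)$ is $SE(R_k+Q)$.

If $k=0$, then $R_k+Q\equiv_sP\star Q$ by (RA2). If $k\ge1$, then $mod(Q)\subseteq E_k$, and
$$R_k+Q\;=\;(P\star C(E_k))+Q\;\equiv_s\;P\star(C(E_k)+Q)\;\equiv_s\;P\star Q.$$
The first equivalence is (RA5) with (RA6), and the second is Remark 1 with (RA4).

*(If part)* Suppose that a GLP parted assignment represents $\star$. Fix $P$ and write $m(Q)=\min(mod(Q),\le_P)$. By $(*)$ and (a),
$$mod(P\star Q)=m(Q).\tag{$**$}$$
Postulate (RA1) is immediate from $(*)$. Postulate (RA3) follows from $(**)$, because $\Omega$ is finite. Postulate (RA4) follows from $(*)$, (3′) and (e).

For (RA2), let $P+Q$ be consistent. By (1) and (2), $m(Q)=mod(P)\cap mod(Q)$. For $Y\models P$, conditions (c) and (d) say that $X\in P(Y)$ if and only if $(X,Y)\in SE(P)$. So $(*)$ gives $SE(P\star Q)=SE(P)\cap SE(Q)$.

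For (RA5) and (RA6), we may assume that $(P\star Q)+R$ has a model $Y_0$, since otherwise both hold trivially. By $(**)$, $Y_0\in m(Q)\cap mod(R)$. For a model $Y$ of $Q+R$, membership in $m(Q)$ and membership in $m(Q+R)$ are then both equivalent to $Y\le_PY_0$. So by $(*)$, the programs $(P\star Q)+R$ and $P\star(Q+R)$ have the same SE models, namely
$$\{(X,Y)\in SE(Q)\cap SE(R)\mid Y\le_PY_0,\ X\in P(Y)\}.\qquad\blacksquare$$

**Proposition 2.** *Equation $(*)$ defines a bijection between GLP parted assignments and GLP revision operators.*

*Proof.* For any assignment, the right-hand side of $(*)$ is a well-defined set, by (a). By Theorem 1, the assignment therefore represents an LP operator, unique up to strong equivalence. By Proposition 1, the operators obtained in this way are exactly the GLP revision operators.

The operator determines the assignment. Indeed, Remark 1 together with $(**)$, $(*)$ and (b) gives
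$$Y\le_PY'\iff Y\models P\star C(\{Y,Y'\}),\tag{$\dagger$}$$
$$X\in P(Y)\iff(X,Y)\in SE(P\star C(\{Y\})).\qquad\blacksquare$$

**Proposition 3.** *An LP operator is represented by a GLP parted assignment satisfying (3) if and only if it satisfies (RA1)–(RA6) and (CM).*

*Proof.* By Proposition 1, it suffices to show that an assignment satisfies (3) if and only if the operator it represents satisfies (CM). Condition (3) implies (CM) by $(**)$, and (CM) implies (3) by $(\dagger)$. $\blacksquare$

**Proposition 4.** *If $|\mathcal A|\ge2$, some GLP revision operator violates (CM). It can be chosen to map DLPs to DLPs and NLPs to NLPs, and to violate (CM) on NLPs.*

*Proof.* Take distinct atoms $p,q$, and let $P_1=\{p\leftarrow\top\}$ and $P_2=\{\bot\leftarrow{\sim}p\}$. These programs have the same classical models. They are not strongly equivalent, since $(\emptyset,\{p\})$ is an SE model of $P_2$ only.

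For each GLP $P$, let $\le_P$ order the interpretations by the value
$$r_P(Y)=\begin{cases}0&\text{if }Y\models P,\\2&\text{if }Y\not\models P,\ q\in Y\text{ and }P\equiv_sP_1,\\1&\text{otherwise.}\end{cases}$$
Let $P(Y)=\{X\mid(X,Y)\in SE(P)\}$ if $Y\models P$, and $P(Y)=2^Y$ otherwise. This is a GLP parted assignment. By Remark 1 it represents the operator
$$P\star Q=\begin{cases}P+Q&\text{if }P+Q\text{ is consistent,}\\Q+C(\min(mod(Q),\le_P))&\text{otherwise.}\end{cases}$$
By Proposition 1, $\star$ is a GLP revision operator. It only takes unions and adds constraints, so it preserves DLPs and NLPs.

Now let $Q=\{\bot\leftarrow p\}$. All models of $Q$ have value $1$ under $r_{P_2}$, whereas $r_{P_1}(\emptyset)=1<2=r_{P_1}(\{q\})$. By $(**)$, $\{q\}$ is a model of $P_2\star Q$ but not of $P_1\star Q$. $\blacksquare$

**Proposition 5.** *A mapping from pairs of DLPs (resp. NLPs) to GLPs is a DLP (resp. NLP) revision operator if and only if some DLP (resp. NLP) parted assignment represents it.*

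*Proof. (Only if part)* Both classes contain every $C(E)$ and are closed under union. The proof of Proposition 1 therefore applies unchanged, with every $R_i$ in the class under consideration. Only (f) and (g) remain.

Under the hypotheses of (f), $Y$ and $Z$ have the same rank $i$, and $(X,Y),(Z,Z)\in SE(R_i)$. This set is complete by Theorem 1, so it contains $(X,Z)$, that is, $X\in P(Z)$. For NLPs, (g) holds because $SE(R_{r(Z)})$ is closed under here-intersection.

*(If part)* The postulates are verified as in Proposition 1. It remains to show that the right-hand side $S$ of $(*)$ is the set of SE models of a program in the class. By (a), $S$ is well-defined.

Let $(X,Y),(Z,Z)\in S$ with $Y\subseteq Z$. Both $Y$ and $Z$ are minimal models of $Q$, so $Y\simeq_PZ$, and (f) gives $X\in P(Z)$. Also $(X,Z)\in SE(Q)$, because $SE(Q)$ is complete. Hence $(X,Z)\in S$, and $S$ is complete.

In the normal case, let $(X,Z),(X',Z)\in S$. Then $X\cap X'\in P(Z)$ by (g), and $(X\cap X',Z)\in SE(Q)$ because $Q$ is an NLP. Hence $S$ is closed under here-intersection. In both cases Theorem 1 supplies the required program. $\blacksquare$

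## References

Alchourrón, C. E., Gärdenfors, P. and Makinson, D. 1985. On the logic of theory change: Partial meet contraction and revision functions. *Journal of Symbolic Logic* 50, 2, 510–530.

Cabalar, P. and Ferraris, P. 2007. Propositional theories are strongly equivalent to logic programs. *Theory and Practice of Logic Programming* 7, 6, 745–759.

Delgrande, J. P., Peppas, P. and Woltran, S. 2013a. AGM-style belief revision of logic programs under answer set semantics. In *Proc. LPNMR'13*, 264–276.

Delgrande, J. P., Peppas, P. and Woltran, S. 2018. General belief revision. *Journal of the ACM* 65, 5.

Delgrande, J. P., Schaub, T., Tompits, H. and Woltran, S. 2008. Belief revision of logic programs under answer set semantics. In *Proc. KR'08*, 411–421.

Delgrande, J. P., Schaub, T., Tompits, H. and Woltran, S. 2013b. A model-theoretic approach to belief change in answer set programming. *ACM Transactions on Computational Logic* 14, 2.

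Eiter, T., Fink, M., Tompits, H. and Woltran, S. 2004. On eliminating disjunctions in stable logic programming. In *Proc. KR'04*.

Eiter, T., Tompits, H. and Woltran, S. 2005. On solution correspondences in answer-set programming. In *Proc. IJCAI'05*, 97–102.

Falakh, F. M., Rudolph, S. and Sauerwald, K. 2021. AGM belief revision, semantically. arXiv:2112.13557.

Grove, A. 1988. Two modellings for theory change. *Journal of Philosophical Logic* 17, 157–170.

Katsuno, H. and Mendelzon, A. O. 1991. Propositional knowledge base revision and minimal change. *Artificial Intelligence* 52, 3, 263–294.

Schwind, N. and Inoue, K. 2015. Characterization of logic program revision as an extension of propositional revision. *Theory and Practice of Logic Programming*, published online August 2015. Numbered statements refer to arXiv:1506.08919.

Spohn, W. 1988. Ordinal conditional functions: A dynamic theory of epistemic states. In *Causation in Decision, Belief Change, and Statistics*, vol. 2, Kluwer, 105–134.

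Turner, H. 2003. Strong equivalence made easy: Nested expressions and weight constraints. *Theory and Practice of Logic Programming* 3, 4–5, 609–622.
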